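# Minimum sample size of maximum contrast analysis: a rate–distortion exponent for low-contrast sources

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonnegative blind source separation; Maximum contrast analysis; Minimum-volume simplex; Sample size; Rate–distortion theory

## Abstract

We ask how many samples maximum contrast analysis (MCA) needs in order to separate $n$ nonnegative sources with prescribed contrast degrees $c_1,\dots,c_n$. We consider noise-free mixtures and the global optimum of the MCA cost function. Put $\eta_i=1+(n-1)c_i$. Separation is impossible unless every $\eta_i$ exceeds 1 and their mean exceeds 2. When both inequalities hold with a fixed margin, we prove that the smallest sample size, over all sources with these contrast degrees, is $\exp(R(\eta)+o(n))$, where $R$ is an explicit rate–distortion function. With exponentially fewer samples, MCA fails even approximately. Under the same margin, subexponentially many samples can suffice exactly when all but $o(n)$ sources have $\eta_i\ge 2-o(1)$. If all but $o(n)$ sources share a value $\eta_0\in(1,2)$, the exponent per source is the capacity of a binary symmetric channel with crossover probability $1-1/\eta_0$.

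## 1. Introduction

Blind source separation recovers unknown signals from their unknown mixtures. In remote sensing and biomedical imaging the sources are often dependent, but both the sources and the mixing matrix are nonnegative. The geometry of the samples can then take the place of statistical independence.

Yang, Xiang and Xie [1] developed this idea into maximum contrast analysis (MCA). They assigned a contrast degree (CD) in $[0,1]$ to each source, and proved that a determinant cost function separates the sources when every CD equals 1. They also observed accurate separation with CDs as low as 0.43.

The MCA cost function is equivalent to Craig's minimum-volume simplex criterion [2,3]. Lin et al. [4] and Fu et al. [5] proved that this criterion is exact under the sufficiently scattered condition (SSC). Barbarino et al. [6] established robustness to noise under an expanded SSC, and Dorrell et al. [7] found a necessary and sufficient scattering condition for a different cost function. However, the SSC forces every CD to be at least $1/(n-1)$, so the guarantees in [4–6] do not apply once a single source falls below this level.

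Sample size has been studied for points drawn uniformly from the whole simplex [8,9]. That model places no cap on the contrast of a source.

In this paper, we prescribe the CDs and ask for the smallest number of samples with which MCA can succeed. Assuming a fixed margin in two necessary conditions, we determine this number up to a factor $e^{o(n)}$. The lower bound holds for all sources with the given CDs, and the upper bound is attained by sources that we construct. Exact separation therefore extends well below the level required by the SSC, but each substantially fainter source adds to an exponential cost.

The lower bound comes from reversing a random subset of the sources, as in a photographic negative. Each reversal gives a competing solution, and the samples must rule out all of them. The main difficulty is the converse: a subexponential enlargement of a sample set that rules out the reversals can rule out every competing matrix exactly.

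Several ingredients are classical. The information inequalities and random covering argument come from rate–distortion theory [10]. Entropy exponents for convex hulls of cube vertices appear in Dyer, Füredi and McDiarmid [11]. Our competing solutions are corner simplices of boxes, related to the extremal configurations of Lassak [12]. Bounding a determinant by Euclidean norms is also the basis of the SSC proof in [5].

Section 2 states the problem and the two main theorems. Section 3 evaluates the exponent and gives a closed form in the extremal case. Examples follow in Section 4 and conclusions in Section 5.

## 2. Sample size analysis

Consider the noise-free model
$$\mathbf X=\mathbf{AS},\tag{1}$$
with $n\ge3$ sources and $N$ samples. The matrix $\mathbf A\in\mathbb R^{n\times n}$ is nonnegative and nonsingular, with column sums 1. The matrix $\mathbf S\in\mathbb R^{n\times N}$ is nonnegative, has rank $n$, and has no zero column. A tilde denotes normalization of each column to sum 1. MCA solves
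$$\text{Maximize: }|\det\mathbf W|\qquad\text{s.t. }\ \mathbf 1^T\mathbf W=\mathbf 1^T,\quad \mathbf W\tilde{\mathbf X}\ge0.\tag{2}$$
We say that MCA *separates* $\mathbf S$ if $\hat{\mathbf W}\mathbf A$ is a permutation matrix for every optimal $\hat{\mathbf W}$.

Let $y^1,\dots,y^N$ be the columns of $n\tilde{\mathbf S}$, and put $\mathbf G=\mathbf{WA}$. Then (2) amounts to maximizing $|\det\mathbf G|$ subject to
$$\mathbf 1^T\mathbf G=\mathbf 1^T,\qquad \mathbf Gy^t\ge0\quad\forall t.\tag{3}$$
The feasible set is compact and contains the identity, and it does not depend on $\mathbf A$. Every affine map of the hyperplane $\mathbf 1^Ty=n$ into itself extends to a matrix with column sums 1 and the same determinant. We may thus specify a feasible $\mathbf G$ by such a map.

In these coordinates, the contrast degree of [1] is
$$CD(\mathbf s_i)=\max\Big\{\frac{\max_t y_i^t-1}{n-1},\,0\Big\}.$$
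We call the vector $\eta\in[1,n]^n$ with
$$\eta_i=1+(n-1)\,CD(\mathbf s_i)\tag{4}$$
the *contrast profile*. When the CD is positive, $\eta_i=\max_ty_i^t$. Let $N^*(\eta)$ be the least $N$ for which MCA separates some source matrix with profile $\eta$.

Two conditions are necessary for separation at any sample size.

1. Every $\eta_i$ must exceed 1. Klee [13] proved that the facet centroids of a minimum-volume simplex enclosing a convex body belong to the body. This gives $\max_ty_i^t\ge n/(n-1)$.
2. The mean of the $\eta_i$ must exceed 2. Otherwise the map $y\mapsto n(\eta-y)/(\mathbf 1^T\eta-n)$ is feasible, has absolute determinant at least 1, and is not a permutation.

We impose these conditions with a margin $\kappa\in(0,1]$. A profile is *$\kappa$-regular* if
$$\min_i\eta_i\ge1+\kappa,\qquad \frac1n\sum_i\eta_i\ge2+\kappa.\tag{5}$$
For comparison, the SSC requires the convex hull of the samples to contain the inscribed ball of the simplex. This ball is centered at $\mathbf 1$ and touches each facet $y_i=0$, so the SSC requires $\eta_i\ge2$ for *every* $i$.

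To define the exponent, let $H$ be the binary entropy in nats, and let
$$I(\pi;a,a')=H\big((1-\pi)a+\pi a'\big)-(1-\pi)H(a)-\pi H(a').$$
This is the mutual information between a Bernoulli($\pi$) input and a binary output whose conditional means are $a$ and $a'$. It is convex in $(a,a')$ and at most $H(\pi)$. For $\pi\in[0,1]^n$, let $R(\eta,\pi)$ be the value of the convex program
$$\begin{aligned}
&\text{Minimize: }\sum_i I(\pi_i;\,u_i/\eta_i,\,v_i/\eta_i)\quad\text{over }0\le u_i,v_i\le\eta_i\\
&\text{s.t. }\sum_i\big[(1-\pi_i)u_i+\pi_iv_i\big]=n,\\
&\phantom{\text{s.t. }}\sum_i\big[(1-\pi_i)\ln u_i+\pi_i\ln(\eta_i-v_i)\big]\ge0.
\end{aligned}\tag{6}$$
Terms with zero weight are omitted. The feasible set is compact, and Appendix A shows that it is nonempty under (5). Define
$$R(\eta)=\sup_{\pi\in[0,1]^n}R(\eta,\pi).\tag{7}$$

Here $\pi_i$ is the probability that source $i$ is reversed. The numbers $u_i$ and $v_i$ are its mean levels, without and with reversal, in the samples that rule out the competing solution. The logarithmic constraint says that the competitor gains no determinant.

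**Theorem 1.** *Let $\mathbf S$ have $N$ samples and a $\kappa$-regular profile $\eta$. Let $\hat{\mathbf W}$ solve (2), and put $D=|\det(\hat{\mathbf W}\mathbf A)|\ge1$. Then*
$$\ln N\ \ge\ R(\eta)-4\sqrt{n\ln(nD)/\kappa}.\tag{8}$$

**Proof.** Given in Appendix A. □

Separation implies $D=1$, so it requires $\ln N\ge R(\eta)-o(n)$. The theorem also excludes approximate separation. If $\ln N\le R(\eta)-\delta n$, then $\ln D\ge\kappa\delta^2n/16-\ln n$. By Hadamard's inequality, the entrywise $\ell_1$ distance from $\hat{\mathbf W}\mathbf A$ to any permutation matrix is at least $\ln D$. The average error per column is therefore bounded away from zero.

The next theorem shows that the bound is attained.

**Theorem 2.** *For every $\kappa\in(0,1]$ and $\delta>0$ there is an $n_0$ with the following property. For each $n\ge n_0$ and each $\kappa$-regular profile $\eta$, MCA separates some source matrix that has profile $\eta$ and at most $\exp(R(\eta)+\delta n)$ samples.*

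**Proof.** Given in Appendix B. □

Together, the theorems give
$$\boxed{\ \ln N^*(\eta)=R(\eta)+o(n)\ }\tag{9}$$
uniformly over $\kappa$-regular profiles, for each fixed $\kappa$.

## 3. Evaluation of the exponent

### 3.1. General profiles

The sources interact in (6) through only two constraints. The optimal value is a convex, lower semicontinuous function of their right-hand sides, so there is no duality gap. Interchanging the suprema over $\pi$ and over the two multipliers gives
$$R(\eta)=\sup_{\lambda\ge0,\ \mu\in\mathbb R}\ \sum_i\phi_{\lambda,\mu}(\eta_i),\tag{10}$$
where
$$\begin{aligned}
\phi_{\lambda,\mu}(s)=\sup_{0\le\pi\le1}\ \inf_{0<u,v<s}\Big\{&I(\pi;u/s,v/s)+\mu\big[(1-\pi)u+\pi v-1\big]\\
&-\lambda\big[(1-\pi)\ln u+\pi\ln(s-v)\big]\Big\}.
\end{aligned}$$

For explicit bounds, put
$$C(s)=\begin{cases}\ln2-H(1/s),&1\le s\le2,\\0,&s>2.\end{cases}$$
For $s\le 2$, this is the capacity of the binary symmetric channel with crossover probability $1-1/s$.

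**Theorem 3.** *Let $\eta$ be $\kappa$-regular. For $0<\varepsilon<1$, let $f(\varepsilon)$ be the number of sources with $\eta_i\le2-\varepsilon$. Then*
$$\frac{\varepsilon^3f(\varepsilon)}{1024}\le R(\eta)\le\sum_iC(\eta_i).\tag{11}$$
*For a sequence of $\kappa$-regular profiles with $\kappa$ fixed, $N^*=e^{o(n)}$ if and only if $f(\varepsilon)=o(n)$ for every fixed $\varepsilon$.*

**Proof.** For the upper bound, fix $\pi$. If $\eta_i<2$, take $u_i=1$ and $v_i=\eta_i-1$. This is a binary symmetric channel, so it contributes at most $C(\eta_i)$. If $\eta_i\ge2$, take $u_i=v_i\in[1,\eta_i-1]$, which contributes zero. All logarithms in (6) are then nonnegative.

The sum in the equality constraint is at most $n$ when the free values are smallest. It is at least $\sum_i(\eta_i-1)>n$ when they are largest. Some intermediate choice is therefore feasible.

For the lower bound, take $\pi_i=\pi:=\varepsilon/16$ on the $f=f(\varepsilon)$ faint sources, and $\pi_i=0$ elsewhere. The two constraints imply
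$$\sum_i\Big[(1-\pi_i)(\ln u_i+1-u_i)+\pi_i\big(\ln(\eta_i-v_i)+1-v_i\big)\Big]\ge0.$$
Terms with $\pi_i=0$ are nonpositive. Since $\ln u+1-u\le-(1-u)^2/4$ on $(0,2]$, each remaining term is at most
$$-\tfrac18(1-u_i)^2+\pi\big[-\varepsilon+2(1-u_i)+2(u_i-v_i)\big]\le8\pi^2-\pi\varepsilon+2\pi(u_i-v_i).$$
Thus $u_i-v_i$ has mean at least $\varepsilon/4$ over the faint sources. From $H''\le-4$ we get $I(\pi;a,a')\ge2\pi(1-\pi)(a-a')^2$. The objective is hence at least $(\pi/4)f(\varepsilon/4)^2$, which proves (11).

The last assertion follows from (9), (11) and $\sum_iC(\eta_i)\le f(\varepsilon)\ln2+nC(2-\varepsilon)$. □

The contrast level $1/(n-1)$ required by the SSC is therefore, asymptotically, the boundary between subexponential and exponential sample sizes.

### 3.2. Closed-form solution for equally faint sources

**Theorem 4.** *Fix $\kappa$ and $\eta_0\in(1,2)$. For a sequence of $\kappa$-regular profiles in which all but $o(n)$ entries equal $\eta_0$,*
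$$\lim_{n\to\infty}\frac{\ln N^*(\eta)}n=\ln2-H(1/\eta_0).\tag{12}$$

**Proof.** The upper bound follows from (9) and (11). For the lower bound, take $\pi_i=1/2$ where $\eta_i=\eta_0$, and $\pi_i=0$ on the other $r=o(n)$ sources. The latter contribute at most $r\ln(n/r)=o(n)$ to the logarithmic constraint, because their $u_i$ sum to at most $n$.

By concavity of the logarithm, the numbers $h_i=(u_i+\eta_0-v_i)/(2\eta_0)$ therefore have mean at least $1/\eta_0-o(1)$ over the faint sources. Fano's inequality gives
$$I(1/2;\,u_i/\eta_0,\,v_i/\eta_0)\ge\ln2-H(h_i).$$
The right-hand side is convex in $h_i$ and increasing on $[1/2,1]$. Hence $R(\eta)\ge nC(\eta_0)-o(n)$, and (9) applies. □

By (11), this is the largest possible exponent for regular profiles with $\min_i\eta_i\ge\eta_0$.

## 4. Examples

### 4.1. Trace components in a dominant background

Take $\eta=(\eta_0,\dots,\eta_0,n)$ with $1<\eta_0<2$, so that only the background has a pure sample. This profile is $\kappa$-regular for any $\kappa<\eta_0-1$ and large $n$. Table 1 lists the limit (12).

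**Table 1.** Sample size exponent per source.

| $(n-1)\times$ CD of a trace component | 0.2 | 0.5 | 0.8 |
|---|---|---|---|
| $\lim n^{-1}\ln N^*$ | 0.2426 | 0.0566 | 0.0062 |

The obstruction is already severe at moderate $n$. Let $n=101$, and let each trace component have peak abundance 1.2%, so that $\eta_0=1.212$. Suppose that MCA separates the sources. By (13) below and the arithmetic–geometric mean inequality, each reversal pattern has a sample with $\sum_{i\le100}z_i\ge101$.

For a fixed sample and a uniformly random pattern, the $z_i/\eta_0$ are independent, lie in $[0,1]$, and have mean $1/2$. By Hoeffding's inequality [14], their average reaches the required value $5/6$ with probability at most $\exp(-100[\ln2-H(5/6)])$. A union bound gives $N>3\times10^{10}$.

### 4.2. Equal numbers of faint and bright sources

Let half of the sources have $\eta_i=2-\varepsilon$, with $0<\varepsilon\le1/2$, and let the rest have $\eta_i=3$. Then
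$$n\varepsilon^3/2048\le R(\eta)\le n\varepsilon^3.$$
The lower bound is (11). For the upper bound, pair each faint source $i$ with a bright source $j$.

- If $\pi_i\ge\varepsilon$, take $u_i=v_i=1-\varepsilon$ and $u_j=v_j=1+\varepsilon$. The information is zero. The logarithmic terms sum to at least $\ln(1-\varepsilon^2)-\varepsilon\ln(1-\varepsilon)\ge0$.
- If $\pi_i<\varepsilon$, take $u_i=1$, $v_i=1-\varepsilon$ and $u_j=v_j=1+\pi_i\varepsilon$. All logarithms are nonnegative. The information is at most $\pi_i$ times the relative entropy between the two output distributions, namely $\pi_i\frac{\varepsilon}{2-\varepsilon}\ln\frac1{1-\varepsilon}\le2\varepsilon^3$.

In both cases the pair contributes exactly 2 to the equality constraint.

Here $\sum_iC(\eta_i)$ has order $n\varepsilon^2$. Thus bright sources can lower the cost of faint ones, and the power $\varepsilon^3$ in (11) cannot be improved.

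## 5. Conclusion

For contrast profiles that satisfy two necessary conditions with a fixed margin, the minimum sample size of MCA is $\exp(R(\eta)+o(n))$. The formula covers sources far below the level required by the SSC, and it reduces to a channel capacity when almost all sources are equally faint. The results concern the global optimum for noise-free data and the most favorable placement of the samples. We have not treated vanishing margins, random sampling, or the convergence of the iterative algorithm in [1].

## Appendix A

Throughout the appendices, $k=\kappa/2$. For a *reversal pattern* $\sigma\in\{0,1\}^n$, write
$$z_i^\sigma(y)=\begin{cases}y_i,&\sigma_i=0,\\ \eta_i-y_i,&\sigma_i=1.\end{cases}$$

**Proof of Theorem 1.** Let $\Omega$ be the convex hull of the $y^t$. Fix $\sigma$, and let $\hat y$ maximize $\prod_{i<n}z_i^\sigma$ on $\Omega$. The values $\hat z_i=z_i^\sigma(\hat y)$ are positive because $\mathbf S$ has rank $n$. First-order optimality gives
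$$\sum_{i<n}z_i^\sigma(y)/\hat z_i\le n-1\qquad\forall y\in\Omega.$$
Consider the map whose first $n-1$ outputs are $nz_i^\sigma(y)/((n-1)\hat z_i)$ and whose outputs sum to $n$. It is nonnegative on $\Omega$, so it is feasible for (3). Its absolute determinant is at most $D$, that is,
$$\prod_{i<n}\big[(1-1/n)\hat z_i\big]\ge1/D.\tag{13}$$

Since $\sum_i\min_ty_i^t\le n$ and $\sum_i\eta_i>2n$, some coordinate has range at least 1. Label it $n$. For either value of $\sigma_n$, some sample then has $z_n^\sigma\ge1$. Mixing this sample with $\hat y$, with weights $1/n$ and $1-1/n$, gives $y^\sigma\in\Omega$ such that
$$\sum_{i=1}^n\ln z_i^\sigma(y^\sigma)\ge-\Lambda,\qquad \Lambda=\ln(nD).\tag{14}$$

Fix $\pi$, and draw the $\sigma_i$ independently from Bernoulli($\pi_i$). Write $y^\sigma$ as a convex combination of the samples, and draw a sample index $T$ according to its weights. Given $T$, draw bits $\xi_i$ with means $y_i^T/\eta_i$. Put
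$$u_i=\mathbb E[y_i^\sigma\mid\sigma_i=0],\qquad v_i=\mathbb E[y_i^\sigma\mid\sigma_i=1],$$
choosing any value in $[0,\eta_i]$ when the condition has probability zero. Let $\mathcal I$ denote mutual information. Independence of the $\sigma_i$ and the data processing inequality give
$$\ln N\ge\mathcal I(\sigma;T)\ge\sum_i\mathcal I(\sigma_i;T)\ge\sum_i\mathcal I(\sigma_i;\xi_i)=\sum_iI(\pi_i;u_i/\eta_i,v_i/\eta_i).\tag{15}$$
The pair $(u,v)$ satisfies the equality in (6). By (14) and Jensen's inequality, its logarithmic sum is at least $-\Lambda$.

To remove this deficit, consider
$$u_i'=1+\omega(\eta_i-1-k),\qquad v_i'=\omega(\eta_i-1-k),\qquad0\le\omega\le1.\tag{16}$$
The sum in the equality constraint is at most $n$ at $\omega=0$ and, by (5), at least $(1+k)n$ at $\omega=1$. Choose $\omega$ so that it equals $n$, and put $M=\sum_i\pi_i$. The logarithmic sum of $(u',v')$ is at least $M\ln(1+k)\ge M\kappa/4$, so this pair is feasible. Its objective is at most
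$$\sum_iH(\pi_i)\le nH(M/n)\le2\sqrt{nM}.$$

If $M=0$, then $R(\eta,\pi)=0$. Otherwise, set $\lambda=\min\{1,4\Lambda/(\kappa M)\}$. The pair $(1-\lambda)(u,v)+\lambda(u',v')$ is feasible by concavity of the logarithm. Convexity of $I$ and (15) yield
$$R(\eta,\pi)\le\ln N+2\lambda\sqrt{nM}\le\ln N+2\sqrt{n\lambda M}\le\ln N+4\sqrt{n\Lambda/\kappa}.$$
Taking the supremum over $\pi$ proves (8). □

## Appendix B

**Proof of Theorem 2.** We use two main families of samples. The first forces a competing matrix to have few columns with large negative entries. The second excludes every remaining matrix except the permutations.

Fix $0<\rho\le k^3/16$, to be chosen small in terms of $\kappa$ and $\delta$. All asymptotic estimates are for fixed $\kappa,\rho$ and are uniform in $\eta$. Write $R=R(\eta)$ and put
$$b=\lceil n^{3/4}\rceil,\qquad g=\lceil n^{1/8}\rceil,\qquad B=n^{1/16},\qquad\bar\eta_j=\min\{\eta_j,2B\}.$$
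Call $j$ *heavy* if $\eta_j>2B$, and *light* otherwise. In this proof, all patterns $\sigma$ vanish on the heavy indices.

### Step 1. A target point for each pattern

Partition the indices into $O(\sqrt n\ln n)$ classes. Each class is entirely light or entirely heavy, and its values $\eta_j$ differ by a factor of at most $1+n^{-1/2}$. The *type* of $\sigma$ is its list of numbers of ones in the classes. There are $e^{o(n)}$ types.

For a given type, let $\pi_j$ be the fraction of ones in the class of $j$, and fix a minimizer $(u,v)$ of (6). Let $a_j$ and $a'_j$ be the averages of $u_i/\eta_i$ and $v_i/\eta_i$ over the class of $j$. For a pattern $\sigma$ of this type, define
$$y_j^*=\begin{cases}\eta_ja_j,&\sigma_j=0,\\ \eta_ja'_j,&\sigma_j=1,\end{cases}\qquad \bar a_j=(1-\pi_j)a_j+\pi_ja_j'.$$
Let $\mathrm{KL}$ denote relative entropy between Bernoulli distributions. Summing class by class gives
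$$\mathbf 1^Ty^*=n+O(\sqrt n),\qquad\sum_j\ln z_j^\sigma(y^*)\ge0,\qquad\sum_j\mathrm{KL}(y_j^*/\eta_j\,\|\,\bar a_j)\le R.\tag{17}$$
The first relation uses the near equality of the $\eta_j$ within a class. The second uses concavity of the logarithm. The third sum equals $\sum_jI(\pi_j;a_j,a'_j)$, so its bound follows from convexity of $I$.

As in (16), put $y_j'=1-\sigma_j+\omega(\eta_j-1-k)$. This time choose $\omega\in[0,1]$ so that $\mathbf 1^Ty'=(1+\rho)n$. The target point is
$$y=(1-\rho)y^*+\rho y'.$$
It satisfies $0\le y\le\eta$ and $\mathbf 1^Ty=(1+\rho^2)n+O(\sqrt n)$. Its heavy coordinates depend only on the type.

### Step 2. A codebook

We claim that there is a set $\mathcal C\subset\prod_j[0,\eta_j]$ with $|\mathcal C|\le\exp(R+\rho n+o(n))$ and the following property. For every $\sigma$ and every vector $c$ with entries in $g^{-1}\mathbb Z\cap[-g,g]$, some $x\in\mathcal C$ agrees with the target $y$ on the heavy indices and satisfies
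$$|\mathbf 1^T(x-y)|\le n^{3/4},\qquad|c^T(x-y)|\le n^{3/4}.\tag{18}$$

Define two product distributions $P$ and $Q$. Both fix $x_j=y_j$ on heavy indices and take $x_j\in\{0,\eta_j\}$ on light ones. The probability of $\eta_j$ is $y_j/\eta_j$ under $P$, and $(1-\rho)\bar a_j+\rho/2$ under $Q$. Thus $Q$ depends only on the type.

By (17) and joint convexity of relative entropy, $\mathbb E_P\ln(P/Q)\le R+\rho n$. The variance of $\ln(P/Q)$ under $P$ is $O(n)$, because the one-coordinate probabilities of $Q$ are at least $\rho/2$ and $s\ln^2s$ is bounded on $(0,1]$. The two linear forms in (18) have mean zero and variance at most $ng^2B^2=O(n^{11/8})$.

By Chebyshev's inequality, with $P$-probability at least $1/2$, both (18) and $\ln(P/Q)\le R+\rho n+n^{3/4}$ hold. Hence (18) has $Q$-probability at least $\frac12\exp(-R-\rho n-n^{3/4})$.

For each type, draw $\lceil n^2\exp(R+\rho n+n^{3/4})\rceil$ independent points from $Q$. A given pair $(\sigma,c)$ is missed with probability at most $e^{-n^2/2}$. There are only $e^{O(n\ln n)}$ pairs, which proves the claim.

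### Step 3. The samples

Put $\tau=k^2/24$ and $\rho'=8\rho/k^2\le k/2$. The columns of $\mathbf S$ are the following vectors.

1. All vectors with sum at least $n$ that are obtained from some $x\in\mathcal C$ by replacing at most $b$ coordinates $x_j$ with $0$ or $\bar\eta_j$.
2. All vectors in $\{0,\tau,1,1+k\}^n$ with at most $\rho'n$ entries different from 1.
3. For each $i$, the vector with $i$th entry $\eta_i$ and all other entries $(n-\eta_i)/(n-1)$.

After rescaling to sum $n$, every column is at most $\eta$. For the second family this follows from $(1+k)/(1-\rho')\le1+2k$. The third family attains all the peaks and has rank $n$. So the profile is exactly $\eta$.

The number of columns is at most
$$|\mathcal C|(2n+1)^b+\exp\big(n[H(\rho')+\rho'\ln3]\big)+n.$$
This is at most $\exp(R+\delta n)$ for sufficiently small $\rho$ and large $n$.

It remains to show that any feasible $\mathbf G$ with $|\det\mathbf G|\ge1$ is a permutation matrix. Fix such a $\mathbf G$. By homogeneity, $\mathbf Gx\ge0$ for each vector $x$ listed above.

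### Step 4. A basic inequality

Let $\theta_r$ be the $b$th largest absolute entry in row $r$ of $\mathbf G$. Write $\mathbf G=\mathbf F+\mathbf E$, where
$$F_{rj}=\operatorname{sign}(G_{rj})\max\{|G_{rj}|-\theta_r,0\},\qquad|E_{rj}|\le\theta_r.$$
Put
$$p_j=\sum_r\max\{F_{rj},0\},\qquad q_j=\sum_r\max\{-F_{rj},0\},\qquad\Theta=\sum_r\theta_r.$$

Let $x,\alpha,\beta$ be nonnegative vectors. Suppose that changing at most $b$ coordinates $x_j$ to $x_j-\alpha_j$ or $x_j+\beta_j$ always produces a sample. Then
$$\sum_j(\alpha_jp_j+\beta_jq_j)+b\,\Theta\min_j\min\{\alpha_j,\beta_j\}\le\mathbf 1^Tx.\tag{19}$$
Indeed, select $b$ entries of largest absolute value in row $r$. Each satisfies $|G_{rj}|=|F_{rj}|+\theta_r$. Lower $x_j$ where the selected entry is positive, and raise it where the entry is negative. Row $r$ has a nonnegative inner product with the resulting sample. Summing over $r$ and using $\mathbf 1^T\mathbf G=\mathbf 1^T$ gives (19).

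The second family allows $x=\mathbf 1$, $\alpha_j=1$ and $\beta_j=k$. Therefore
$$\sum_j(p_j+q_j)\le n/k,\qquad\Theta\le n^{1/4}/k.\tag{20}$$

### Step 5. An approximate determinant bound

Divide column $j$ of $\mathbf F$ and $\mathbf E$ by $\hat m_j=\max\{p_j,q_j,1/g\}$, obtaining $\mathbf F'$ and $\mathbf E'$. Each column of $\mathbf F'$ is a convex combination of vectors with at most one entry $1$, at most one entry $-1$, and zeros elsewhere. A matrix with such columns has all minors in $\{0,\pm1\}$ [15]. By multilinearity, all minors of $\mathbf F'$ have absolute value at most 1.

By Hadamard's inequality, an $l\times l$ minor of $\mathbf E'$ on a row set $J$ has absolute value at most $l^{l/2}\prod_{r\in J}(g\theta_r)$. Expand $\det(\mathbf F'+\mathbf E')$ in complementary minors and use $l^l\le e^ll!$. This gives
$$\frac{|\det\mathbf G|}{\prod_j\hat m_j}\le\sum_{l=0}^n\binom nl l^{l/2}\frac{(g\Theta)^l}{l!}\le\sum_{l\ge0}\frac{(2ng\Theta)^l}{(l!)^{3/2}}\le\exp\Big(\tfrac32(2ng\Theta)^{2/3}\Big).$$
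By (20), the exponent is $O(n^{11/12})$. Hence $\sum_j\ln\hat m_j\ge-o(n)$.

Round $p_j,q_j$ down to the grid $\{0,1/g,2/g,\dots,g\}$, obtaining $\bar p_j,\bar q_j$. Set $m_j=\max\{\bar p_j,\bar q_j\}+1/g$. Since $m_j\ge\min\{\hat m_j,g\}$, we have $\ln m_j\ge\ln\hat m_j-\hat m_j/g$. Using (20) again,
$$\sum_j\ln m_j\ge-o(n).\tag{21}$$

### Step 6. Few columns have large $q_j$

Let $\sigma_j=1$ exactly when $j$ is light and $\bar q_j>\bar p_j$. Take $y^*,y',y$ from Step 1 for this pattern, and take $x$ from Step 2 with $c=\bar p-\bar q$. Let $K$ be the set of heavy indices with $y_j>\rho B$. Then $|K|=O(n/B)$, and every heavy $j\notin K$ has $y_j^*,y_j'\le B$. Define the affine function
$$L(s)=\sum_{j\notin K}\big[\bar p_js_j+\bar q_j(\bar\eta_j-s_j)\big].$$

We have $\mathbf 1^Tx=(1+\rho^2)n+o(n)$. Replacing at most $b$ coordinates outside $K$ by $0$ or $\bar\eta_j$ changes this sum by at most $2Bb=o(n)$. All the resulting vectors thus belong to the first family. Apply (19) with $\alpha_j=x_j$ and $\beta_j=\bar\eta_j-x_j$ outside $K$, and $\alpha_j=\beta_j=0$ on $K$. Together with (18), this gives
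$$L(y)\le L(x)+o(n)\le(1+\rho^2)n+o(n).\tag{22}$$

Write $z_j=z_j^\sigma(y^*)$. For $j\notin K$, we have $z_j\le2B$, and the $j$th term of $L(y^*)$ is at least $\max\{\bar p_j,\bar q_j\}z_j$. For light $j$ this follows from the choice of $\sigma_j$. For heavy $j$ it follows from $z_j=y_j^*\le B\le\bar\eta_j-y_j^*$.

All $m_j$ and $z_j$ are at most $n$. Omitting $K$ from the logarithmic sums in (17) and (21) therefore lowers each by at most $|K|\ln n=o(n)$. Using $s\ge1+\ln s$, we obtain
$$L(y^*)\ge\sum_{j\notin K}m_jz_j-\frac{2Bn}{g}\ge n-o(n).\tag{23}$$

For $y'$ there are three cases outside $K$:

- if $j$ is light and $\sigma_j=0$, then $y_j'\ge1$ and $\bar\eta_j-y_j'\ge k$;
- if $j$ is light and $\sigma_j=1$, then $\bar\eta_j-y_j'\ge1+k$;
- if $j$ is heavy, then $y_j'\ge1$ and $\bar\eta_j-y_j'\ge B\ge1+k$.

In each case the $j$th term of $L(y')$ is at least $\max\{\bar p_j,\bar q_j\}+k\bar q_j$. By (21) and $s\ge1+\ln s$,
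$$L(y')\ge n-o(n)+k\sum_{j\notin K}\bar q_j.\tag{24}$$

Since $L(y)=(1-\rho)L(y^*)+\rho L(y')$, relations (22)–(24) imply $\sum_{j\notin K}\bar q_j\le\rho n/k+o(n)$. For large $n$, it follows that
$$\#\{j:q_j\ge k/6\}\le7\rho n/k^2.\tag{25}$$

### Step 7. An exact determinant bound

Let $U=\{j:q_j\ge k/6,\ p_j<1+q_j\}$. Now take $x_j=\tau$ on $U$ and $x_j=1$ elsewhere, with $\alpha_j=x_j$ and $\beta_j=1+k-x_j$. By (25), $|U|+b\le\rho'n$. The second family therefore contains all the vectors required for (19), and
$$\sum_jT_j+\tau b\,\Theta\le0,\qquad T_j=x_jp_j+(1+k-x_j)q_j-x_j.\tag{26}$$

Put $\ell_j=\max\{(p_j^2+q_j^2)^{1/2},\,1/e\}$. We claim that
$$T_j\ge\ln\ell_j+kq_j/2.\tag{27}$$
For $a=\max\{p_j-1,q_j\}\ge0$, we have $p_j^2+q_j^2\le1+2a+2a^2\le e^{2a}$. Thus $\ln\ell_j\le\max\{p_j-1,q_j\}$. Three cases cover all indices.

- If $j\in U$, then $\ln\ell_j\le q_j$ and $\tau(1+q_j)\le kq_j/2$. Hence $T_j\ge q_j+kq_j/2$.
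- If $p_j\ge1+q_j$, then $\ln\ell_j\le p_j-1$ and $T_j=p_j-1+kq_j$.
- If $q_j<k/6$, then again $T_j=p_j-1+kq_j$. Either $\ln\ell_j=-1\le p_j-1$, or
$$\ln\ell_j\le\ell_j-1=p_j-1+\frac{q_j^2}{\ell_j+p_j}\le p_j-1+eq_j^2\le p_j-1+\frac{kq_j}2.$$

This proves (27).

Let $\|\cdot\|_*$ denote the sum of the singular values. This norm is at most the sum of the Euclidean norms of the columns, and likewise of the rows. Also, $\ln|\det\mathbf M|\le\|\mathbf M\|_*-n$ for every $n\times n$ matrix $\mathbf M$.

After column $j$ is divided by $\ell_j$, every column of $\mathbf F$ has Euclidean norm at most 1, and row $r$ of $\mathbf E$ has norm at most $e\sqrt n\,\theta_r$. With (26) and (27), this yields
$$0\le\ln|\det\mathbf G|\le\sum_j\ln\ell_j+e\sqrt n\,\Theta\le-\frac k2\sum_jq_j-\big(\tau b-e\sqrt n\big)\Theta.$$

For large $n$ we have $\tau b>e\sqrt n$. Hence $\Theta=0$ and every $q_j=0$, so $\mathbf G=\mathbf F\ge0$. The columns of $\mathbf G$ sum to 1 and $|\det\mathbf G|\ge1$. By Hadamard's inequality they are distinct coordinate vectors, so $\mathbf G$ is a permutation matrix. □
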